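# Sharp Limits on the Benefit of Dimension for Change Point Detection and Estimation in Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a growing dimension $p$ can help in detecting and locating a single change in a correlation matrix. The observations are independent and standardized, with sub-Gaussian coordinates. The joint distribution after the change is otherwise arbitrary. Suppose that a fraction $\gamma$ of the correlations change by at least $\lambda$. We show that, for every $p\ge1/\gamma$, detection requires of order $\lambda^{-1}\log(e/\lambda)\log(e/\gamma)$ post-change observations in the worst case. A test based on Hadamard products attains this order once the pre-change matrix has sufficiently large effective rank. When that rank and the post-change segment are both large enough, the optimal location error for small $\lambda$ is of order $\lambda^{-1}\log(e/\lambda)$. We also obtain two minimax rates that hold in every dimension, given $m$ observations on each side of the change. For a sign-symmetric pre-change law, the rate in the normalized entrywise $\ell_q$ norm, with $q$ even and fixed, is $p^{-1/q}m^{-1/2}+m^{-1}\log m$, and a signflip test attains it. If the pre-change coordinates are only uncorrelated, the rate for $q=2$ becomes $p^{-1/4}m^{-1/2}+m^{-1}\log m$. All the lower bounds use standard normal marginals.

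**MSC subject classifications:** Primary 62H15, 62C20; secondary 62G10.

**Keywords:** Change point detection, change point estimation, correlation matrix, minimax lower bound, signflip, Hadamard product.

## 1. Introduction

When the dependence among many variables changes, each new observation carries information about a great many correlations. One may therefore hope to trade time for dimension, so that a change is found after very few observations if enough variables are recorded.

Li and Gao (2023) give numerical evidence for this hope. Building on Dette, Pan and Yang (2022), they screen the correlations with a signflip threshold and then apply a CUSUM statistic. They report that accuracy improves with $p$, and that the method copes with non-Gaussian data and with changes near the end of the sequence. Their tail condition asks only that each coordinate be sub-Gaussian. Their theory, however, shows no benefit from dimension. If the shorter segment contains $m$ of the $T$ observations, their Assumptions 2 and 3 require each nonzero change to be at least of order $(T/m)^2T^{-1/2}\log(pT)$. This leaves open how large the benefit can be under their tail condition.

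The existing optimality theory restricts the joint distribution. Cai and Ma (2013) and Arias-Castro, Bubeck and Lugosi (2015) treat Gaussian vectors. Wang, Yu and Rinaldo (2021), Moen (2024) and Luo et al. (2026) treat change points for jointly sub-Gaussian vectors. The sum-type tests of Li and Chen (2012) and He et al. (2021) are analyzed under linear models, mixing conditions or moment identities. Marginal conditions suffice for maximum-type tests (Cai, Liu and Xia, 2013), but their guarantee needs $m$ of order $\lambda^{-2}\log p$ for changes of size $\lambda$.

Closer to our setting, Blanchard and Fermanian (2021) give upper bounds for testing the mean of bounded vectors. For correlations, such bounds involve an unknown array of fourth moments. Alon et al. (2007) and O'Donnell and Zhao (2018) test $k$-wise uniformity of arbitrarily dependent signs, with alternatives measured in total variation.

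This paper gives matching upper and lower bounds under the marginal condition. To our knowledge, none of the four rates below was known. Together they show that dimension helps up to an explicit limit and no further. The main result, Theorem 4.1, identifies this limit: for sufficiently large effective rank, the number of observations needed is of order
$$
\frac{\log(e/\gamma)\,\log(e/\lambda)}{\lambda},
$$
where $\gamma$ is the fraction of changed entries. The lower bound hides a random linear code in the signs of a few large observations. The upper bound holds whatever the dependence after the change.

Section 2 sets up the problem and gives the two detection rates that hold in every dimension. Section 3 treats the location of the change. Section 4 determines how close to the end of the sequence a detectable change can be. Section 5 concludes, and the proofs are in the Appendix.

## 2. Detection of a Change Point

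Let $\boldsymbol x_1,\dots,\boldsymbol x_T\in\mathbb R^p$ be independent, with $p\ge2$. Under $H_0$ they all have law $P_1$. Under $H_1$ the first $t_0$ have law $P_1$ and the others have law $P_2$. The correlation matrices are $R_1$ and $R_2$, and $\Delta=R_2-R_1$. As in the proofs of Li and Gao (2023), the data are taken to be standardized. The following assumption is in force throughout, with $K\ge2$ fixed.

**Assumption 1.** Under $P_1$ and $P_2$, each coordinate satisfies $Ex_i=0$, $Ex_i^2=1$ and $E\exp(x_i^2/K^2)\le2$.

Any law with $N(0,1)$ marginals satisfies it. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K$, except in Theorem 2.1, where they may also depend on $q$.

For an array $A$, let $\operatorname{avg}(A)$ be the mean of its entries. For even $q$ put $|A|_q=\{\operatorname{avg}(A^{\circ q})\}^{1/q}$, where $\circ$ is the entrywise (Hadamard) product. For symmetric $p\times p$ matrices put
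$$
\langle A,B\rangle=\operatorname{avg}(A\circ B),\qquad \|A\|=p^{-1}\|A\|_{\rm op}.
$$
Then $|\operatorname{avg}(A)|\le\|A\|$. An empty Hadamard product is the all-ones matrix, which has norm one.

We consider two classes of pre-change laws.

- $\mathcal S$ contains the laws that are invariant under changing the sign of any one coordinate. Signflip calibration is exact on this class, and $R_1=I_p$.
- $\mathcal E(r)$, for $1\le r\le p$, contains the laws whose effective rank $p/\|R_1\|_{\rm op}$ is at least $r$. In particular, $\mathcal E(p)$ means $R_1=I_p$, and $\mathcal S\subset\mathcal E(r)$ for all $r$.

Fix $m\le T/2$, a class for $P_1$ and a condition on $\Delta$. The *risk* of a test is its largest type I error plus its largest type II error. The latter is taken over $m\le t_0\le T-m$, over $P_1$ in the class, and over all $P_2$ for which the condition holds.

The following example underlies the dimension-free lower bounds.

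**Example 1.** Let $g\sim N(0,1)$, and let $s_0,\dots,s_p$ be independent uniform signs. Let $P_*\in\mathcal S$ be the law of $(|g|s_1,\dots,|g|s_p)$. Given $\lambda\in(0,1]$, define $z\ge0$ and $\theta$ by
$$
E\big[g^2\,1\{|g|>z\}\big]=\lambda,\qquad \theta=P(|g|>z).
$$
Take $d\ge0$ and labels $h=(h_1,\dots,h_p)$ in $\mathbb F_2^d$. With an independent uniform $u\in\mathbb F_2^d$, let $P_h$ be the law of
$$
x_i=\begin{cases}|g|\,s_i,&|g|\le z,\\ |g|\,s_0(-1)^{h_i\cdot u},&|g|>z.\end{cases}
$$
Both laws have $N(0,1)$ marginals. Under $P_h$, two distinct coordinates have correlation $\lambda$ if their labels agree, and $0$ otherwise.

We first give a test for the class $\mathcal S$. For a block length $N$, write $I_b=\{(b-1)N+1,\dots,bN\}$.

> **Algorithm 1: Signflip test with second and fourth moments**
>
> **Input:** the data, an even $q$, and $m\ge q$.
>
> 1. Put $N=\lfloor m/q\rfloor$ and $M_b^{(k)}=N^{-1}\sum_{t\in I_b}\boldsymbol x_{T+1-t}^{\otimes k}$ for $b\le q$ and $k=2,4$. Set the diagonal of $M_b^{(2)}$ to zero.
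> 2. Compute $V_k=\operatorname{avg}(M_1^{(k)}\circ\cdots\circ M_q^{(k)})$ for $k=2,4$.
> 3. Recompute $V_2$ and $V_4$ on 31 copies of the data, each multiplied entrywise by fresh independent uniform signs.
> 4. Reject $H_0$ if $V_2$ or $V_4$ is strictly larger than all 31 of its copies.

**Theorem 2.1.** *Let $q\ge2$ be even, let $m\ge q$, and let $P_1$ range over $\mathcal S$. Put*
$$
\rho=\frac{1}{p^{1/q}\sqrt m}+\frac{\log(em)}m .
$$

*(a) Against $|\Delta|_q\ge C\rho$, Algorithm 1 has risk at most $1/4$.*

*(b) Against $|\Delta|_q\ge c\rho$, every test has risk at least $3/4$.*

The first term is the scale found by Cai and Ma (2013) for $q=2$. It is also the scale reached by the order-$q$ U-statistics of He et al. (2021), of which $V_2$ is a block version. The second term is the entire price of allowing arbitrary dependence after the change. The role of $V_4$ is to detect the alternatives under which $V_2$ is too variable. The preliminary filtering step of O'Donnell and Zhao (2018) serves a similar purpose.

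Without sign symmetry the exponent of $p$ changes. Define the block differences
$$
D_b=\frac1N\sum_{t\in I_b}\big(\boldsymbol x_{T+1-t}\boldsymbol x_{T+1-t}'-\boldsymbol x_t\boldsymbol x_t'\big). \tag{1}
$$

**Theorem 2.2.** *Let $m\ge2$ and $1\le r\le p$, and let $P_1$ range over $\mathcal E(r)$. Put*
$$
\rho=\frac1{r^{1/4}\sqrt m}+\frac{\log(em)}m .
$$

*(a) Take $N=\lfloor m/2\rfloor$ and reject when $\langle D_1,D_2\rangle>A/(m\sqrt r)$, for a suitable constant $A=A(K)$. Against $|\Delta|_2\ge C\rho$, this test has risk at most $1/4$.*

*(b) Against $|\Delta|_2\ge c\rho$, every test has risk at least $3/4$. When $r=p$, this holds for a single null law under which any three coordinates are independent $N(0,1)$ variables.*

**Remark 2.1.** Let $q=2$ and $R_1=I_p$. Increasing the dimension stops improving the rate at $p\asymp m/\log^2m$ under sign symmetry, and at $p\asymp m^2/\log^4m$ without it. For uncorrelated signs, the Fourier weight test of O'Donnell and Zhao (2018) guarantees detection at $|\Delta|_2\asymp m^{-1/2}$. Theorem 2.2 replaces this by $p^{-1/4}m^{-1/2}+m^{-1}\log m$.

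## 3. Estimation of the Change Point Location

From now on the signal is described entry by entry, as in Li and Gao (2023). For $0<\gamma\le1/2$ and $0<\lambda\le1$, call $\Delta$ a *$(\gamma,\lambda)$-change* if at least $\gamma p^2$ of its entries have absolute value at least $\lambda$. The other entries are unrestricted. Write
$$
\ell(\lambda)=\lambda^{-1}\log(e/\lambda).
$$

Let $n=\lceil A/(\gamma\lambda^2)\rceil$ for a large constant $A=A(K)$, and let $\hat R$ be the average of $\boldsymbol x_t\boldsymbol x_t'$ over the last $n$ observations. Define
$$
\hat t=\min\big\{t\le T-n:\ \langle\hat R,\boldsymbol x_t\boldsymbol x_t'\rangle>\gamma\lambda^2/64\big\}-1, \tag{2}
$$
with $\hat t=T-n$ if the set is empty.

**Theorem 3.1.**

*(a) Suppose that $\Delta$ is a $(\gamma,\lambda)$-change, that $T-t_0\ge C/(\gamma\lambda^2)$, and that $P_1\in\mathcal E(r)$ with $r\ge CT/(\gamma\lambda^2)$. Then*
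$$
P\{|\hat t-t_0|\le C\ell(\lambda)\}\ge3/4 .
$$

*(b) For every $p\ge2$ there are $P_1\in\mathcal S$ and $P_2$, with $N(0,1)$ marginals, such that every off-diagonal entry of $\Delta$ equals $\lambda$ and the following holds. For all integers $1\le k\le c\,\ell(\lambda)$ and $1\le t<T-k$, every estimator $\tilde t$ satisfies*
$$
\max_{t_0\in\{t,t+k\}}P\{|\tilde t-t_0|\ge k/2\}\ge3/8 .
$$

Part (b) applies when both laws are known and the change is in the middle of the sequence. The change in it, from the identity to an equicorrelation matrix, has the same form as the basic simulation design of Li and Gao (2023). It is a $(\gamma,\lambda)$-change for every $\gamma\le1/2$, so the order in (a) cannot be improved for small $\lambda$.

## 4. A Change Point in the Extreme Tail

We now ask how small $m$ can be when the dimension is as large as we please. A $(\gamma,\lambda)$-change has $|\Delta|_2\ge\sqrt\gamma\,\lambda$, so Theorem 2.2 gives a sufficient $m$ of order $\ell(\sqrt\gamma\,\lambda)$. The next test reduces the dependence on $\gamma$ from a power to a logarithm. Its constants $A_0,A_1,A_2$ depend only on $K$.

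> **Algorithm 2: Hadamard product test**
>
> **Input:** the data, $\gamma$ and $\lambda$.
>
> 1. Let $q$ be the least even integer with $q\ge\log(e/\gamma)$. Put $Q=A_0q$, $N=\lceil A_2\ell(\lambda)\rceil$ and $L=\log(eN)$.
> 2. Compute $D_1,\dots,D_Q$ from (1). For $S\subset\{1,\dots,Q\}$, let $D_S$ be the Hadamard product of the $D_b$ with $b\in S$.
> 3. Reject $H_0$ if $(N/L)^{|S|}\|D_S\|>A_1^q$ for some $S$ with $1\le|S|\le q$.

The test examines at most $2^Q\le(e/\gamma)^C$ matrices.

**Theorem 4.1.** *Let $P_1$ range over $\mathcal E(r)$, let the alternatives be the $(\gamma,\lambda)$-changes, and put*
$$
m^*=\frac{\log(e/\gamma)\,\log(e/\lambda)}{\lambda}.
$$

*(a) If $m\ge Cm^*$ and $r\ge(e/\lambda)^{C\log(e/\gamma)}$, then Algorithm 2 has risk at most $1/4$.*

*(b) If $m\le cm^*$ and $p\ge1/\gamma$, then every test has risk at least $3/4$. This holds even when $P_1=P_*$ is known, all marginals are $N(0,1)$, and every nonzero entry of $\Delta$ equals $\lambda$.*

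Neither condition involves $T$. When $R_1=I_p$, the rank condition in (a) is a lower bound on $p$, and it is polynomial in $1/\lambda$ for fixed $\gamma$.

**Remark 4.1.** Example 1 explains the form of $m^*$. Only about one observation in $\ell(\lambda)$ has $|g|>z$. Under random labels, these observations look exactly like null observations until their vectors $u$ become linearly dependent. That takes about $d\asymp\log(1/\gamma)$ of them.

The effect $\theta\log(1/\theta)$ of an event of probability $\theta$ on a covariance is familiar from robust estimation; see Abdalla and Zhivotovskiy (2022). The order $\lambda^{-1}\log(1/\gamma)$ also appears in Bloom's (2016) theorem on large Fourier spectra, which follows ideas of Bateman and Katz (2012). That work relates high even moments to linear dependence in random subsets. Our upper bound also starts from a high even power, but it needs no group structure.

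## 5. Conclusion

Under sub-Gaussian marginals, dimension can replace observations only up to a limit. For sufficiently large effective rank, Theorem 4.1 gives this limit for detection up to constant factors. Theorem 3.1 gives it for location when the post-change segment is also long enough. No choice of threshold and no oversampling of the tail can pass these limits, since the lower bounds cover all procedures. They are worst-case bounds, so they do not conflict with better performance on particular distributions.

Several questions remain. We have not determined the boundary for $(\gamma,\lambda)$-changes at moderate effective rank, or the analogue of Theorem 2.2 for $q>2$. Our upper bounds assume standardized data, and the procedures other than Algorithm 1 use constants of the parameter class. Adaptive versions would be useful in practice.

## Appendix A: Proofs of the main results

### A.1. Auxiliary results

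The testing lower bounds use Le Cam's method with $t_0=T-m$, a fixed $P_1$ and a random $P_2$. Every test, randomized or not, has risk at least $1-\mathrm{TV}(P_1^{\otimes m},EP_2^{\otimes m})$. If $f$ and $\tilde f$ are independent copies of the random density $dP_2/dP_1$, then
$$
4\,\mathrm{TV}(P_1^{\otimes m},EP_2^{\otimes m})^2\le E\Big(\int f\tilde f\,dP_1\Big)^m-1. \tag{3}
$$
So the risk is at least $3/4$ if the expectation in (3) is at most $5/4$. When an observation is a fixed function of latent variables, it suffices to check this for the latent variables.

**Lemma A.1.** *In Example 1, $\theta\le C/\ell(\lambda)$. If the labels are independent and uniform, then*
$$
\mathrm{TV}(P_*^{\otimes m},E_hP_h^{\otimes m})\le2^{-d}\{(1+\theta)^m-1\}.
$$

*Proof.* We have $\lambda\ge\theta\max(1,z^2)$ and $\theta\ge P(z<g<z+1)\ge ce^{-z^2}$. Hence $\theta\le\lambda$ and $\lambda\ge c\,\theta\log(e/\theta)\ge c\,\theta\log(e/\lambda)$. This is the first claim.

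Condition on $g_1,\dots,g_m$, and suppose that $k$ of them exceed $z$ in absolute value. Let $u_1,\dots,u_k$ be the corresponding vectors. By a union bound over nonempty subsets, they are linearly dependent with probability at most $(2^k-1)2^{-d}$.

If they are linearly independent, the vectors $(h_i\cdot u_1,\dots,h_i\cdot u_k)$, $i\le p$, are independent and uniform on $\mathbb F_2^k$. All $mp$ signs are then independent and uniform, as they are under $P_*^{\otimes m}$. Finally, $E2^k=(1+\theta)^m$. ∎

**Lemma A.2.** *Let $q$ be even. Let $\xi$ be a random array with $\mu=E\xi$ and $\Gamma=E(\xi\otimes\xi)$. Let $\bar\xi_1,\dots,\bar\xi_q$ be independent, each an average of $N$ independent copies of $\xi$, and put $V=\operatorname{avg}(\bar\xi_1\circ\cdots\circ\bar\xi_q)$. Then*
$$
EV=|\mu|_q^q,\qquad EV^2\le\big(|\mu|_q^2+|\Gamma|_q/N\big)^q .
$$
*Moreover, there is $\varepsilon_q>0$ such that $|\Gamma|_q\le\varepsilon_qN|\mu|_q^2$ implies $P(V\ge|\mu|_q^q/2)\ge7/8$.*

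*Proof.* Independence gives the mean and the identity $EV^2=|(1-1/N)\mu\otimes\mu+\Gamma/N|_q^q$. The bound follows from Minkowski's inequality. For the last claim, define $\varepsilon_q$ by $(1+\varepsilon_q)^q=33/32$ and apply Chebyshev's inequality. ∎

The next lemma controls higher moment arrays by lower ones, with no assumption on the dependence.

**Lemma A.3.** *Let $q$ be even, and let $\boldsymbol x$ satisfy Assumption 1.*

*(i) For a square integrable random vector $\boldsymbol y$ and a random variable $w$ with $|w|\le1$, we have $|E(w\boldsymbol y\boldsymbol y')|_q\le|E\boldsymbol y\boldsymbol y'|_q$.*

*(ii) For $m\ge1$, we have $|E\boldsymbol x^{\otimes8}|_q\le C\{|E\boldsymbol x^{\otimes4}|_q\log^2(em)+1/m\}$.*

*(iii) If $E\boldsymbol x\boldsymbol x'=R_1+\Delta$ with $\|R_1\|\le1/r$ and $|\Delta|_2=\delta$, then*
$$
|E\boldsymbol x^{\otimes4}|_2\le C\{r^{-1/2}+\delta\log(e+1/\delta)\},
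$$
*where the last term is zero if $\delta=0$.*

*Proof.* (i) Take independent copies $(w_b,\boldsymbol y_b)$, $b\le q$. Then
$$
|E(w\boldsymbol y\boldsymbol y')|_q^q=E\big[w_1\cdots w_q\{\operatorname{avg}(\boldsymbol y_1\circ\cdots\circ\boldsymbol y_q)\}^2\big].
$$
The right side can only increase when each $w_b$ is replaced by $1$.

(ii) It suffices to bound each slice obtained by fixing four indices. Such a slice is $E(w\boldsymbol y\boldsymbol y')$, where $\boldsymbol y=\boldsymbol x\otimes\boldsymbol x$ and $w$ is a product of four coordinates. Apply (i) on the event $\{|w|\le u\}$, and the Cauchy–Schwarz inequality entrywise on its complement. This gives
$$
|E(w\boldsymbol y\boldsymbol y')|_q\le u\,|E\boldsymbol x^{\otimes4}|_q+C\,P(|w|>u)^{1/2}.
$$
Since $P(|w|>u)\le8\exp(-\sqrt u/K^2)$, the choice $u=\{2K^2\log(em)\}^2$ proves the claim.

(iii) Fix two indices $k,l$. Put $w=x_kx_l$ and $\Sigma_u=E[\boldsymbol x\boldsymbol x'1\{|w|>u\}]$. By the Cauchy–Schwarz inequality, the entries of $\Sigma_u$ are bounded in absolute value by $a(u)=Ce^{-cu}$. Both $\Sigma_u$ and $R_1+\Delta-\Sigma_u$ are positive semidefinite, so
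$$
|\Sigma_u|_2^2\le\langle\Sigma_u,R_1\rangle+\langle\Sigma_u,\Delta\rangle\le a(u)/r+\delta|\Sigma_u|_2 .
$$
Together with $|\Sigma_u|_2\le a(u)$, this yields
$$
|\Sigma_u|_2\le\{a(u)/r\}^{1/2}+\min\{\delta,a(u)\}.
$$
Now write $w=\int_0^\infty\operatorname{sign}(w)1\{|w|>u\}\,du$, and apply (i) with $\boldsymbol y=\boldsymbol x1\{|w|>u\}$. We obtain $|E(w\boldsymbol x\boldsymbol x')|_2\le\int_0^\infty|\Sigma_u|_2\,du$. Integrating the preceding bound gives the claim for every slice. ∎

The last lemma is an instance of the fourth moment method (Berger, 1997).

**Lemma A.4.** *Let $\bar Z$ be the average of $N$ independent copies of $Z$, where $E\exp(|Z|/\kappa)\le2$. Put $L=\log(eN)$. Then $P(\bar Z\ge EZ-\kappa L/N)\ge c_0$ for a universal constant $c_0>0$.*

*Proof.* We may take $\kappa=1$. Put $W=Z-EZ$, $Y=N(\bar Z-EZ)$ and $\sigma^2=EY^2$. If $\sigma\le L$, Cantelli's inequality gives $P(Y\ge-L)\ge1/2$.

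If $\sigma>L$, splitting at $|W|=2L$ gives $N\,EW^4\le4L^2\sigma^2+CNe^{-L}\le C\sigma^4$. Hence $EY^4\le C\sigma^4$, and Hölder's inequality gives $E|Y|\ge c\sigma$. Since $EY=0$,
$$
P(Y>0)\ge(EY_+)^2/\sigma^2=(E|Y|)^2/(4\sigma^2)\ge c. \qquad ∎
$$

### A.2. Proof of Theorem 2.1

**Upper bound.** Under $H_0$, the data and the 31 flipped copies are exchangeable. The type I error is therefore at most $2/32=1/16$.

Under $H_1$, the last $m$ observations of a flipped copy are independent with a common law in $\mathcal S$. For such a law, a fourth moment vanishes unless its indices can be matched in equal pairs. So at most $3p^2$ of the $p^4$ fourth moments are nonzero, and each is at most $C$. By Lemma A.2, the flipped statistics satisfy $E\tilde V_2^2\le Cp^{-2}m^{-q}$ and $E\tilde V_4\le Cp^{-2}$. Also $\tilde V_4\ge0$, because it is an average of fourth powers. By Markov's inequality, with probability at least $15/16$ all 31 copies satisfy
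$$
\tilde V_2\le Cp^{-1}m^{-q/2},\qquad \tilde V_4\le Cp^{-2}. \tag{4}
$$

Let $\delta=|\Delta|_q\ge C_*\rho$ with $C_*$ large, and let $v=|E\boldsymbol x^{\otimes4}|_q$ for $\boldsymbol x\sim P_2$.

*The case $v\le\varepsilon_qN\delta^2$.* Apply Lemma A.2 to $\boldsymbol x\boldsymbol x'$ with its diagonal set to zero. Here $\mu=\Delta$ and $|\Gamma|_q\le v$. Hence $V_2\ge\delta^q/2$ with probability at least $7/8$. This exceeds the first bound in (4).

*The case $v>\varepsilon_qN\delta^2$.* Since $N\ge m/(2q)$,
$$
v\ge\frac{\varepsilon_qC_*^2}{2q}\Big\{p^{-2/q}+\frac{\log^2(em)}m\Big\}.
$$
For large $C_*$, Lemma A.3(ii) then gives $|E\boldsymbol x^{\otimes8}|_q\le Cv\log^2(em)\le\varepsilon_qNv^2$. Apply Lemma A.2 to $\boldsymbol x^{\otimes4}$. It shows that $V_4\ge v^q/2$ with probability at least $7/8$. This exceeds the second bound in (4).

In both cases the type II error is at most $3/16$, which proves (a).

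**Lower bound.** It suffices to treat the two terms of $\rho$ separately.

For the second term, use Example 1 with $d=0$ and $\lambda=c\log(em)/m$, where $c\le1$. Then $\log(e/\lambda)\ge\frac12\log(em)$, so $\theta\le1/(5m)$ for small $c$. By Lemma A.1, the total variation distance is at most $e^{1/5}-1<1/4$. Moreover $|\Delta|_q\ge\lambda/2$.

For the first term we use a standard type of prior, a random matching. Let $P_1=N(0,I_p)$, written as $x_i=|g_i|s_i$ with independent normal $g_i$ and uniform signs $s_i$. Put $n=\lfloor p/2\rfloor$ and $a=1/(4\sqrt m)$. For a uniform permutation $\sigma$ of $\{1,\dots,n\}$, let $P_2$ have density
$$
f_\sigma=\prod_{i\le n}\big(1+as_is_{n+\sigma(i)}\big).
$$
The marginals remain normal, and matched coordinates have correlation $2a/\pi$. Thus $|\Delta|_q\ge cp^{-1/q}m^{-1/2}$.

The union of two matchings is a union of even cycles. Expanding the product shows that $\int f_\sigma f_{\tilde\sigma}\,dP_1=\prod(1+a^{2j})$, with one factor for each cycle of $\sigma^{-1}\tilde\sigma$, where $j$ is the length of that cycle.

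In a uniform permutation, the expected number of ordered tuples of distinct cycles with lengths $j_1,\dots,j_k$ is at most $1/(j_1\cdots j_k)$. Put $b_j=(1+a^{2j})^m-1\le2ma^{2j}$. It follows that
$$
E\prod_{\rm cycles}(1+b_j)\le\exp\Big(\sum_{j\ge1}b_j/j\Big)\le e^{2/15}<5/4 .
$$
Inequality (3) completes the proof. ∎

### A.3. Proof of Theorem 2.2

**Upper bound.** Let $\boldsymbol x\sim P_1$ and $\boldsymbol y\sim P_2$ be independent, with $P_2=P_1$ under $H_0$. Apply Lemma A.2 with $q=2$ and $\xi=\boldsymbol y\boldsymbol y'-\boldsymbol x\boldsymbol x'$. Then $V=\langle D_1,D_2\rangle$, $\mu=\Delta$, and
$$
\Gamma=E\boldsymbol x^{\otimes4}+E\boldsymbol y^{\otimes4}-R_1\otimes R_2-R_2\otimes R_1 .
$$
We have $|R_1|_2\le r^{-1/2}$ and $|R_2|_2\le1$. With $\delta=|\Delta|_2$, Lemma A.3(iii) gives
$$
|\Gamma|_2\le C\{r^{-1/2}+\delta\log(e+1/\delta)\}.
$$

Under $H_0$ this yields $EV^2\le C/(rm^2)$, so the type I error is at most $1/8$ for large $A$. If $\delta\ge C_*\rho$ with $C_*$ large, then $|\Gamma|_2\le\varepsilon_2N\delta^2$ and $\delta^2/2>A/(m\sqrt r)$. The type II error is then at most $1/8$.

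**Lower bound.** The term $\log(em)/m$ was obtained in Section A.2, because $\mathcal S\subset\mathcal E(r)$. It dominates the first term when $\sqrt r>m$.

Suppose now that $\sqrt r\le m$. By changing $c$ we may assume $r\ge2$. We embed Paninski's (2008) construction in a Hadamard code. Let $n=2^d$ be the largest power of two not exceeding $r$, and let $k=\lfloor p/r\rfloor$. Then $p/4\le kn\le p$. Give the first $kn$ coordinates labels $a_i\in\mathbb F_2^d$, using each label $k$ times, and set
$$
x_i=|g_i|\,s_0(-1)^{a_i\cdot u}. \tag{5}
$$
Here the $g_i$ are standard normal, $s_0$ is a uniform sign, and these variables and $u$ are independent. The remaining coordinates are further independent standard normals.

Under $P_1$, let $u$ be uniform on $\mathbb F_2^d$. Then $R_1$ is block diagonal with blocks of size at most $k$, so $P_1\in\mathcal E(r)$.

Split $\mathbb F_2^d$ into $n/2$ pairs. Let $\psi$ take the values $\sigma_l$ and $-\sigma_l$ on the $l$-th pair, where the $\sigma_l$ are independent uniform signs. Under $P_2$, give $u$ the density $1+\eta\psi$, with $\eta^2=\sqrt n/(4m)\le1$.

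Write $\hat\psi(a)=n^{-1}\sum_u\psi(u)(-1)^{a\cdot u}$. For $i,j\le kn$ we have $\Delta_{ij}=(2/\pi)\eta\,\hat\psi(a_i+a_j)$. Parseval's identity gives
$$
|\Delta|_2^2=\frac4{\pi^2}\,\frac{\eta^2k^2n}{p^2}\ge\frac c{m\sqrt r}.
$$
The expectation in (3), computed for $u$, is
$$
E\Big(1+\frac{2\eta^2}n\sum_{l\le n/2}\sigma_l\tilde\sigma_l\Big)^m\le\cosh\Big(\frac{2m\eta^2}n\Big)^{n/2}\le e^{m^2\eta^4/n}=e^{1/16}<\frac54 .
$$
This proves the first statement of (b).

**The null law when $r=p$.** In this case $k=1$. A product of one or three of the signs in (5) contains the factor $s_0$, and a product of two is a nontrivial character of $u$. Hence any three coordinates are independent standard normals. This proves the second statement of (b) whenever the first term of $\rho$ is at least the second, that is, for $p\le m^2/\log^4(em)$.

For larger $p$, the lower bound above uses $P_*$, whose coordinates are uncorrelated and standard normal but not independent. **The last sentence of Theorem 2.2(b) is therefore proved, and claimed, only for $p\le m^2/\log^4(em)$.** The rate itself is proved for all $p$, $r$ and $m$. ∎

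### A.4. Proof of Theorem 3.1

**Upper bound.** Put $\eta=\sqrt\gamma\,\lambda/4$, so that the threshold in (2) is $\eta^2/4$. Since $\ell(\lambda)\le\lambda^{-2}$, the hypothesis on $T-t_0$ leaves any required constant multiple of $\ell(\lambda)$ post-change observations before the last $n$.

For $t\le t_0$, the statistic $\langle\hat R,\boldsymbol x_t\boldsymbol x_t'\rangle$ is nonnegative with mean $\langle R_2,R_1\rangle\le1/r$. Hence
$$
P(\hat t<t_0)\le4T/(r\eta^2)\le1/12.
$$
Also $E|\hat R-R_2|_2^2\le C/n$. For large $A$, we therefore have $|\hat R-R_2|_2\le\eta/2$ with probability at least $11/12$. Fix such an $\hat R$.

For an independent $\boldsymbol x\sim P_2$, define
$$
F=\{\langle\hat R,\boldsymbol x\boldsymbol x'\rangle\le\eta^2/4\},\qquad\alpha=P(F^c),\qquad\Sigma=E(\boldsymbol x\boldsymbol x'1_F).
$$
The products $x_ix_j$ have exponential tails. So each entry of $R_2-\Sigma$ is at most $C\alpha\log(e/\alpha)$ in absolute value.

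Suppose that this bound is at most $\lambda/2$. Then at least $\gamma p^2$ entries of $\Sigma-R_1$ have absolute value at least $\lambda/2$, and so $|\Sigma|_2\ge2\eta-r^{-1/2}\ge\eta$. Both $\Sigma$ and $R_2-\Sigma$ are positive semidefinite, so $\langle R_2,\Sigma\rangle\ge|\Sigma|_2^2$. Therefore
$$
\eta^2/4\ge\langle\hat R,\Sigma\rangle\ge|\Sigma|_2^2-(\eta/2)|\Sigma|_2\ge\eta^2/2,
$$
which is a contradiction.

Thus $\alpha\log(e/\alpha)\ge c\lambda$, which implies $\alpha\ge c/\ell(\lambda)$. With conditional probability at least $11/12$, one of the first $C\ell(\lambda)$ post-change observations crosses the threshold. The three failure probabilities add up to at most $1/4$.

**Lower bound.** Use Example 1 with $d=0$, so that $\mathrm{TV}(P_*,P_h)\le\theta$. The laws of the data for $t_0=t$ and $t_0=t+k$ differ in $k$ factors. Their total variation distance is at most $k\theta$, which is at most $1/4$ by Lemma A.1. The events $\{|\tilde t-t|<k/2\}$ and $\{|\tilde t-t-k|<k/2\}$ are disjoint. Hence the two error probabilities sum to at least $3/4$. ∎

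### A.5. Proof of Theorem 4.1

Put $A_0=\lceil8/c_0\rceil$, with $c_0$ from Lemma A.4. We choose $A_1$ and then $A_2$ below. Once they are fixed, the hypotheses of (a) with $C$ large imply $QN\le m$ and $r\ge N^{2q}$.

**Type I error.** Fix $S$ with $|S|=j$, where $1\le j\le q$. Each $D_b$ involves $2N$ observations. Let $\tau$ range over the $(2N)^j$ ways of choosing one of them for each $b\in S$. Let $\boldsymbol z_\tau$ be the entrywise product of the chosen vectors. Then
$$
N^jD_S=\sum_\tau\pm\,\boldsymbol z_\tau\boldsymbol z_\tau'.
$$
This matrix lies between $-\sum_\tau\boldsymbol z_\tau\boldsymbol z_\tau'$ and $\sum_\tau\boldsymbol z_\tau\boldsymbol z_\tau'$ in the semidefinite order. With the Gram matrix $G_{\tau\nu}=\boldsymbol z_\tau'\boldsymbol z_\nu/p$, it follows that
$$
N^j\|D_S\|\le\|G\|_{\rm op}\le\max_\tau G_{\tau\tau}+\Big(\sum_{\tau\ne\nu}G_{\tau\nu}^2\Big)^{1/2}. \tag{6}
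$$

Assumption 1 gives $(E|x_i|^{2L})^{1/L}\le CL$. By Minkowski's inequality and independence, $(EG_{\tau\tau}^L)^{1/L}\le(CL)^j$. Since $2N\le e^L$,
$$
E\max_\tau G_{\tau\tau}\le(2N)^{j/L}(CL)^j\le(eCL)^j .
$$

If $\tau\ne\nu$, some observation $\boldsymbol x$ occurs in $\tau$ but not in $\nu$. Then $pG_{\tau\nu}=\boldsymbol x'\boldsymbol w$, where $\boldsymbol w$ is the entrywise product of the other factors and is independent of $\boldsymbol x$. No observation occurs more than twice in $\boldsymbol w$, so $Ew_i^2\le C^j$. Hence
$$
EG_{\tau\nu}^2=p^{-2}E(\boldsymbol w'R_1\boldsymbol w)\le C^j/r .
$$
As $r\ge N^{2j}$, the last term of (6) has expectation at most $C^j$.

We conclude that $E(N/L)^j\|D_S\|\le C_1^q$ for a constant $C_1=C_1(K)\ge1$ that does not depend on $A_2$. Take $A_1=8\cdot2^{A_0}C_1$. By Markov's inequality and a union bound over $S$, the type I error is at most $2^Q(C_1/A_1)^q\le1/8$.

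**Replacing one factor.** Assume $H_1$, and let $B$ be a fixed symmetric matrix. We claim that
$$
\|B\circ\Delta\|>4K^2\frac LN\|B\|\quad\Longrightarrow\quad P\big(\|B\circ D_b\|\ge\tfrac12\|B\circ\Delta\|\big)\ge c_0. \tag{7}
$$
Choose a unit vector $\boldsymbol v$ and a sign $s$ with $s\,\boldsymbol v'(B\circ\Delta)\boldsymbol v/p=\|B\circ\Delta\|$. Then $s\,\boldsymbol v'(B\circ D_b)\boldsymbol v/p$ is the average of $N$ independent copies of
$$
Z=\frac sp\big\{(\boldsymbol v\circ\boldsymbol y)'B(\boldsymbol v\circ\boldsymbol y)-(\boldsymbol v\circ\boldsymbol x)'B(\boldsymbol v\circ\boldsymbol x)\big\},\qquad\boldsymbol x\sim P_1,\ \boldsymbol y\sim P_2 .
$$
We have $EZ=\|B\circ\Delta\|$ and $|Z|\le\|B\|\sum_iv_i^2(x_i^2+y_i^2)$. By Jensen's inequality, $E\exp(|Z|/\kappa)\le2$ for $\kappa=2K^2\|B\|$. Lemma A.4 now gives (7).

**Type II error.** We construct a set $S$ at which the test rejects. The construction uses $\Delta$, which is allowed because the test examines every $S$. Define
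$$
\Phi(k,S)=(N/L)^{k+|S|}\,\|\Delta^{\circ k}\circ D_S\|.
$$
Start from $(k,S)=(q,\emptyset)$. Since $q$ is even and $\gamma\ge e^{-q}$,
$$
\Phi(q,\emptyset)\ge(N/L)^q\operatorname{avg}(\Delta^{\circ q})\ge\Big(\frac{\lambda N}{eL}\Big)^q .
$$
While $k\ge1$, put $B=\Delta^{\circ(k-1)}\circ D_S$ and make one of two moves.

1. If $\|B\circ\Delta\|\le4K^2(L/N)\|B\|$, delete one factor $\Delta$ by moving to $(k-1,S)$. The new value of $\Phi$ is at least $1/(4K^2)$ times the old one.
2. Otherwise, inspect previously uninspected blocks in order until one satisfies $\|B\circ D_b\|\ge\frac12\|B\circ\Delta\|$. Then move to $(k-1,S\cup\{b\})$. The new value of $\Phi$ is at least half the old one.

The matrix $B$ depends only on blocks already inspected. By (7), each inspection therefore succeeds with conditional probability at least $c_0$. There are at most $q$ successes, so the expected number of inspections is at most $q/c_0$. The probability of running out of blocks is at most $q/(c_0Q)\le1/8$.

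Otherwise, after $q$ moves we reach $(0,S)$ with $|S|\le q$ and
$$
(N/L)^{|S|}\|D_S\|=\Phi(0,S)\ge\Big(\frac{\lambda N}{4eK^2L}\Big)^q .
$$
For $A_2\ge1$ we have $L\le\{2+\log(2eA_2)\}\log(e/\lambda)$, and hence $\lambda N/L\ge A_2/\{2+\log(2eA_2)\}$. Choose $A_2$ so large that this exceeds $4eK^2A_1$. Then $\Phi(0,S)>A_1^q$. The set $S$ is not empty, because $\Phi(0,\emptyset)=1$. So the test rejects, and (a) follows.

**Lower bound.** Use Example 1 with $d=\lfloor\log_2\{1/(2\gamma)\}\rfloor$ and independent uniform labels. For every labelling, the Cauchy–Schwarz inequality shows that the number of ordered pairs $i\ne j$ with $h_i=h_j$ is at least
$$
2^{-d}p^2-p\ge2\gamma p^2-p\ge\gamma p^2 .
$$
Every $P_h$ therefore gives a $(\gamma,\lambda)$-change whose nonzero entries equal $\lambda$.

Since $\log(1+2^{d-2})$ is at least a constant multiple of $\log(e/\gamma)$, and $\theta\le C/\ell(\lambda)$, the hypothesis $m\le cm^*$ with $c$ small gives $\theta m\le\log(1+2^{d-2})$. By Lemma A.1,
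$$
\mathrm{TV}(P_*^{\otimes m},E_hP_h^{\otimes m})\le2^{-d}(e^{\theta m}-1)\le1/4 .
$$
This proves (b). ∎

## References

Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

Alon, N., Andoni, A., Kaufman, T., Matulef, K., Rubinfeld, R. and Xie, N. (2007). Testing $k$-wise and almost $k$-wise independence. *Proc. 39th ACM Symposium on Theory of Computing*.

Arias-Castro, E., Bubeck, S. and Lugosi, G. (2015). Detecting positive correlations in a multivariate sample. *Bernoulli* **21**.

Bateman, M. and Katz, N. H. (2012). New bounds on cap sets. *J. Amer. Math. Soc.* **25**.

Berger, B. (1997). The fourth moment method. *SIAM J. Comput.* **26**.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

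Bloom, T. F. (2016). A quantitative improvement for Roth's theorem on arithmetic progressions. *J. London Math. Soc.* **93**.

Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* **108**.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**.

Dette, H., Pan, G. and Yang, Q. (2022). Estimating a change point in a sequence of very high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* **117**.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* **49**.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* **40**.

Li, Z. and Gao, J. (2023). Efficient change point detection and estimation in high-dimensional correlation matrices. arXiv:2311.02312.

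Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54**.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* **27**.
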